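# The semiclassical limit for learning single-mode displacement channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a random displacement of one quadrature up to Fourier frequency $\beta_0$ takes about $e^{4\beta_0^2}$ channel uses with a vacuum probe and homodyne detection. An unrestricted quantum measurement of the same light lowers the cost to about $e^{2\beta_0^2}$. What is possible when the whole experiment consists of lasers, passive optics, photodetectors and feedback? We show that the optimal exponent is exactly $8(2-\sqrt3)\approx2.144$, when the distribution is arbitrary and the frequency is named after the measurement. The lower bound allows joint interferometry, optical storage and repeated passes through the channel. It is matched, up to a polynomial factor, by a receiver that steps its local oscillator through the zeros of a Hermite polynomial, advancing once per click. We also find the exact exponent of the hypothesis test of Baiju et al. for semiclassical protocols that measure one pulse at a time. At their envelope width, the ideal receiver asymptotically outperforms homodyne detection with any squeezing below 5.02 dB.

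## I. INTRODUCTION

The size of a quantum advantage depends on the classical experiment used for comparison. For random displacement channels, exponential advantages have been obtained from entanglement [1], from a control qubit [2] and from squeezing [2,3]. Baiju et al. [3] studied one mode displaced along one known quadrature, where the difficulty is set by the Fourier frequency $\beta_0$ to be resolved. They compared squeezed probes with two benchmarks. One is vacuum probing with homodyne detection, which costs $e^{4\beta_0^2}$ samples. The other is a lower bound for classical probes with arbitrary measurements, which approaches $e^{2\beta_0^2}$ for broad distributions.

Polloreno and Smith [4] have since shown that both benchmarks are tight at a prescribed frequency. With vacuum probes, Gaussian measurements need $\Theta(e^{4\beta_0^2})$ samples and unrestricted measurements need $\Theta(\beta_0e^{2\beta_0^2})$. Their optimal measurement interferes distant tails of the momentum wave function.

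Neither benchmark gives the cost of an experiment that uses only classical light. Such an experiment can count photons and apply feedback, so it is not Gaussian. Its fields are always mixtures of coherent states, so it cannot be assumed to implement an arbitrary measurement. These *semiclassical* receivers have a long history in communication. They discriminate two coherent states optimally [5], but can fail to do so for three [6]. Their information rates have been studied in Refs. [7,8]. In the learning problem, the results above leave their exponent anywhere between 2 and 4.

Here we determine that exponent. Table I lists the coefficient $\kappa$ in $N=\exp[\kappa\beta_0^2+O(\log\beta_0)]$. The middle row is our main result.

| Experiment | Testing exponent at envelope width $\sigma$ | At $\sigma=1$ | Reconstruction |
|---|---|---|---|
| Vacuum probe, homodyne | $\dfrac{16}{4+16\sigma^2}$ | 0.800 | $4$ |
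| **Best semiclassical protocol** | $\kappa_{\rm sc}(\sigma)=\dfrac{16}{4+16\sigma^2+2\sqrt{3+16\sigma^2}}$ | **0.557** | $\kappa_*=8(2-\sqrt3)$ |
| Classical probe, any measurement | $\kappa_{\rm q}(\sigma)=\dfrac{16}{4+16\sigma^2+2\sqrt{4+16\sigma^2}}$ | 0.553 | $2$ |

*Table I. The semiclassical testing exponent is for pulse-by-pulse protocols. The reconstruction exponent $\kappa_*=\kappa_{\rm sc}(0)$ is for all semiclassical protocols, in the task of Eq. (2). The last row is the lower bound of Ref. [3] for parallel uses, rewritten.*

There are thus two exponential separations. Counting and feedback recover most of the gap between homodyne detection and the unrestricted limit. No arrangement of semiclassical components recovers the rest in the reconstruction task.

Our receiver uses sequential nulling, which goes back to Bondurant [9]. Placing the zeros of a wave function by displacements and single-photon events is also known from state engineering [10]. The new ingredients are the choice of Hermite zeros, its analysis, and the converse. The converse combines a contour shift with an explicit inequality for logarithmic potentials.

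## II. SEMICLASSICAL SINGLE-MODE LEARNING

### A. Channel and Learning Tasks

We use the conventions of Ref. [3], in which $\hat x=a+a^\dagger$ has unit vacuum variance. Each channel use draws an independent $X\sim p$ and shifts $\hat x$ by $X$. It therefore adds the real number $\alpha=X/2$ to a coherent amplitude. The characteristic function is
$$\lambda(\beta)=\mathbb E\,e^{2i\beta X}=\mathbb E\,e^{i\Omega\alpha},\qquad \Omega=4\beta,\quad\Omega_0=4\beta_0 .$$

*Hypothesis testing.* With equal priors and $0<\epsilon_0\le1/4$, distinguish
$$p_0(x)=\sqrt{2/\pi}\,\sigma e^{-2\sigma^2x^2},\qquad p_1(x)=p_0(x)\,[1+4\epsilon_0\sin2\beta_0x]. \tag{1}$$
This is the pair of Ref. [3], where $\sigma$ is written $\sigma_\beta$.

*Reconstruction.* From one measurement record, produce a function $\tilde\lambda$ such that
$$\Pr\big[|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon\big]\ge1-\delta\quad\text{for every }p\text{ and every }|\beta|\le\beta_0. \tag{2}$$
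As in Ref. [1], the frequency may be named after the measurement. Ref. [3] places a supremum over $\beta$ inside the probability. Corollary 2 treats that version.

### B. Semiclassical Protocols

A *finite semiclassical protocol* has a bounded number of steps. Each step is chosen using a random seed and all earlier outcomes, and does one of the following:

- adds a mode in a coherent state;
- applies a passive interferometer or a known displacement;
- sends any mode through the channel, at most $N$ times in total;
- counts the photons in a mode and removes that mode.

Energy and the number of modes are unrestricted. The seed accounts for all probes with a nonnegative $P$ function.

A *semiclassical protocol* is a limit of finite ones. Precisely, for each fixed list of displacements, the law of its record is a weak limit of the laws of post-processed finite records. This includes homodyne detection, heterodyne detection and continuous feedback.

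A protocol is *pulse-by-pulse* if it works in rounds of one channel use and carries only classical information between rounds. Limits are again included. Feedback within and between pulses is allowed.

### C. Visibility and an Unbiased Estimator

Let $g_b(v)=\sqrt{b/\pi}\,e^{-bv^2}$. If a measurement of an amplitude $v\sim g_b$ produces a record $Y$, define
$$M(Y)=\mathbb E[e^{i\Omega v}\mid Y],\qquad\mathcal V(\Omega)=\mathbb E|M(Y)|^2. \tag{3}$$
We call $\mathcal V$ the *visibility*. It generalizes the squared fringe amplitude of Ref. [3], and plays a role like that of the accessible feature information of Ref. [2].

A receiver designed for a Gaussian prior gives an estimator for every $p$. Use a vacuum probe and homodyne a fraction $\eta$ of the output. The rescaled outcome is $\hat\alpha=\alpha-v$, where $v\sim g_{2\eta}$ is independent of $\alpha$. Displace the remaining light to amplitude $\sqrt{1-\eta}\,v$ and measure it. The pair $(v,Y)$ is then independent of $\alpha$. Since $\mathbb E[e^{-i\Omega v}M(Y)]=\mathcal V$, the statistic
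$$Z=\frac{e^{i\Omega\hat\alpha}M(Y)}{\mathcal V(\Omega)}\quad\text{satisfies}\quad\mathbb EZ=\lambda(\beta),\qquad\mathbb E|Z|^2=\frac1{\mathcal V},\qquad|Z|\le\frac1{\mathcal V}. \tag{4}$$

## III. RESULTS

### The Hermite Receiver

Spread the light left after the homodyne tap uniformly in time, and measure time in fractions of the original pulse. When the local oscillator nulls the amplitude $u$, clicks arrive at rate $(v-u)^2$. The receiver works as follows.

1. Choose $n$ uniformly from $\{0,\dots,\lceil16\beta_0^2\rceil\}$. Let $u_1,\dots,u_n$ be the zeros of the Hermite polynomial $H_n$, scaled as in Sec. S3.1.
2. Null $u_1$. After each click, move to the next zero.
3. After the $n$th click, null $0$ until the pulse ends. Record $n$ and all click times.

A click at setting $u_j$ multiplies the likelihood by $(v-u_j)^2$. After exactly $n$ clicks, the posterior is the position density of the $n$th oscillator eigenstate, up to a known exponential tilt. Its fringes are much finer than the vacuum noise. For a broad prior, such records have probability roughly $3^{-n}$. The exponent $\kappa_*$ comes from balancing this probability against the fringe strength.

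The converse shows that no other rule has a better exponent. Every semiclassical measurement of one amplitude $v\sim g_b$ obeys
$$\mathcal V(\Omega)\le\exp\!\left[-\frac{\Omega^2}{(1+\sqrt{3+2b})^2}\right]. \tag{5}$$
We prove this for finite protocols in Lemma 1, and then pass the resulting sample bounds to limits.

### Result 1: Hypothesis Testing

**Theorem 1.** *Let $\sigma>0$, $\beta_0\ge1$, $0<\epsilon_0\le1/4$ and $0<\delta<1/2$. Every pulse-by-pulse semiclassical protocol that distinguishes the pair (1) with error probability at most $\delta$ has*
$$N\ge\frac{(1-2\delta)^2}{8\epsilon_0^2}\,e^{\kappa_{\rm sc}(\sigma)\beta_0^2}.$$
*A vacuum probe with the Hermite receiver succeeds with*
$$N\le C_\sigma\,\beta_0^5\,\frac{\log(2/\delta)}{\epsilon_0^2}\,e^{\kappa_{\rm sc}(\sigma)\beta_0^2},$$
*where $C_\sigma$ depends only on $\sigma$.*

Homodyne detection of a probe with quadrature variance $V_r$ has testing exponent $16/(4/V_r+16\sigma^2)$ [3]. Comparing denominators gives the following threshold.

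**Corollary 1.** *For the pair (1), squeezed-probe homodyne detection has a smaller exponent than the best pulse-by-pulse semiclassical protocol if and only if*
$$V_r<\frac{2}{2+\sqrt{3+16\sigma^2}}.$$

At $\sigma=1$, the value used in the experiment of Ref. [3], the threshold is 5.02 dB. The weakest squeezing reported there, 4.95 dB, gives exponent 0.561, against 0.557 for the Hermite receiver. The three stronger squeezing levels lie above the threshold.

### Result 2: Reconstruction

For reconstruction, the lower bound needs no pulse-by-pulse restriction.

**Theorem 2.** *Let $\beta_0\ge1$, $0<\epsilon<1/4$ and $0<\delta<1/2$. Every semiclassical protocol satisfying (2) has*
$$N\ge\frac{(1-2\delta)^2}{4\epsilon^2}\,\exp\!\big[8(2-\sqrt3)\,\beta_0^2\big].$$
*A vacuum probe with the Hermite receiver satisfies (2) with*
$$N\le C\,\beta_0^6\,\frac{\log(2/\delta)}{\epsilon^2}\,\exp\!\big[8(2-\sqrt3)\,\beta_0^2\big],$$
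*where $C$ is an absolute constant.*

Storing pulses, interfering them and reusing them as probes therefore saves at most a polynomial factor in this task.

**Corollary 2.** *Fix $0<\epsilon\le1/8$ and $0<\delta<1/2$, and suppose it is promised that $\mathbb E|X|\le\beta_0$. The optimal pulse-by-pulse semiclassical cost is $\exp[\kappa_*\beta_0^2+O(\log\beta_0)]$ for each of two tasks: estimating the single value $\lambda(\beta_0)$, and estimating $\lambda$ uniformly on $[-\beta_0,\beta_0]$.*

The exponent 2 for unrestricted measurements was attained in Ref. [4] at a prescribed frequency. To make the separation a comparison between identical tasks, we record the following version.

**Proposition 1.** *If the nulling stage is replaced by a single-mode squeezer followed by a photon counter, the upper bounds of Theorems 1 and 2 hold with exponents $\kappa_{\rm q}(\sigma)$ and $2$.*

In task (2), one squeezer in the receiver thus saves a factor $\exp[(14-8\sqrt3)\beta_0^2-O(\log\beta_0)]$ over every semiclassical protocol. The light entering that receiver is classical.

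The Hermite receiver's gain over homodyne detection survives two common imperfections.

**Proposition 2.** *Suppose the output reaches the receiver with known transmissivity $\eta_d>0$, and the counter has Poissonian dark counts with known mean $D$ per pulse. For fixed $\eta_d$, $D$, $\epsilon$ and $\delta$, the Hermite receiver satisfies (2) with $N\le\exp[\kappa_*\beta_0^2/\eta_d+O(\beta_0)]$.*

This exponent is below that of lossless vacuum homodyne detection whenever $\eta_d>2(2-\sqrt3)\approx0.536$.

## IV. CONCLUSION & DISCUSSION

Reconstruction with classical probes has three distinct exponents. It is 4 for homodyne detection, $8(2-\sqrt3)$ for semiclassical optics, and 2 for unrestricted measurements. The probe variance alone therefore does not fix the accessible bandwidth, even with classical light. In this task, counting and feedback match the exponent of homodyne detection with 2.71 dB of squeezing.

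The results concern exponents. We have not optimized the polynomial factors, and we claim no advantage at the particular frequencies measured in Ref. [3]. Detector dead time and feedback delay are not modeled. The restriction to one quadrature is essential: with arbitrary displacements in both quadratures, vacuum probes have exponent 4 even with unrestricted measurements [4].

One case remains open. Our bound for joint protocols uses broad distributions and a frequency that is unknown during the measurement. We have not determined whether joint semiclassical processing improves the exponent for the fixed pair (1), or at a frequency announced in advance.

---

# Supplementary Material

## S1. NOTATION AND SETUP

The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. TV is total variation distance and KL is relative entropy.

### S1.1. Statistics of a finite protocol

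Fix the seed, the displacements $\alpha_1,\dots,\alpha_N$ and the earlier counts. All modes are then in coherent states whose amplitudes are affine in the $\alpha_j$. The $k$th count is Poisson with mean
$$\Big|d_k+\sum_ja_{kj}\alpha_j\Big|^2,\qquad\text{where}\quad\sum_k|a_{kj}|^2\le1\ \text{ for each }j\text{ on every record}. \tag{S1}$$
The coefficients depend only on the seed and the earlier counts. To see the constraint, note that use $j$ adds $\alpha_j$ times a unit vector to the vector of amplitudes. Interferometers preserve the norm of this coefficient vector. Displacements and other channel uses leave it unchanged. The $k$th detection removes its component $a_{kj}$.

### S1.2. Special functions

Let $h_n(x)=(2^nn!\sqrt\pi)^{-1/2}H_n(x)e^{-x^2/2}$, and let $L_n$ be the Laguerre polynomial. The expansion $H_n(x+a)=\sum_k\binom nk(2a)^kH_{n-k}(x)$ and orthogonality give
$$\int H_n(x+a)H_n(x+a')e^{-x^2}dx=2^nn!\sqrt\pi\,L_n(-2aa'). \tag{S2}$$
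Completing the square then gives, for complex $z$,
$$\ell_n(z):=\int h_n(x)^2e^{izx}dx=e^{-z^2/4}L_n(z^2/2). \tag{S3}$$
For $0<\mu<1$, the Mehler and Hille–Hardy formulas [11] read
$$\sum_n\mu^nh_n(x)h_n(x')=\frac{\exp\!\big[-\frac{1-\mu}{1+\mu}\frac{(x+x')^2}4-\frac{1+\mu}{1-\mu}\frac{(x-x')^2}4\big]}{\sqrt{\pi(1-\mu^2)}}\qquad(x,x'\in\mathbb C), \tag{S4}$$
$$(1-\mu)\sum_n\mu^n\ell_n(\omega)^2=\exp\!\Big[-\frac{\omega^2}2\frac{1+\mu}{1-\mu}\Big]\,I_0\Big(\frac{\omega^2\sqrt\mu}{1-\mu}\Big). \tag{S5}$$
For $y\ge0$ we also use
$$I_0(y)\ge\frac{c\,e^y}{\sqrt{1+y}},\qquad L_n(-y)\le\sum_k\frac{(ny)^k}{k!^2}\le e^{2\sqrt{ny}}. \tag{S6}$$

## S2. LOWER BOUNDS ON SAMPLE COMPLEXITY

### S2.1. The visibility bound

**Lemma 1.** *Let $v\sim g_b$ with $b>0$. Suppose a record consists of a bounded number of Poisson counts with adaptively chosen means $|a_kv+d_k|^2$, where $\sum_k|a_k|^2\le1$ on every record. Then (5) holds.*

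The proof uses the following inequality, proved in Appendix A.

**Lemma 2.** *For $\gamma>0$ and $0<q<1$ there is an even, compactly supported probability measure $\nu$ on $\mathbb R$ with second moment $2q\gamma^2$, such that $U(w)=\int\log|w-t|\,\nu(dt)$ is finite and*
$$|w^2+\gamma^2|^2e^{-2U(w)}\le|w|^2+K\quad\text{for all }w\in\mathbb C,\qquad K=\gamma^2\frac{(1+q)^2}q. \tag{S7}$$

*Proof of Lemma 1.* We may take $\Omega>0$. Counts with $a_k=0$ can be generated from the seed, and revealing the seed can only increase $\mathcal V$. We may therefore assume that the protocol is deterministic, with means $\tau_k|v-u_k|^2$, where $\tau_k>0$, $u_k\in\mathbb C$ and $\sum_k\tau_k\le1$.

The joint density of $v$ and a record $y=(n_k)$ extends to the entire function
$$f_y(z)=g_b(z)\prod_k\frac{[\tau_k(z-u_k)(z-\bar u_k)]^{n_k}}{n_k!}\,e^{-\tau_k(z-u_k)(z-\bar u_k)}.$$
By definition, $\mathcal V=\sum_y|\int f_y(v)e^{i\Omega v}dv|^2\big/\int f_y$.

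Since $f_y$ is a polynomial times a Gaussian, we can shift the contour by $i\gamma$:
$$\Big|\int f_y(v)e^{i\Omega v}dv\Big|\le e^{-\Omega\gamma}\int|f_y(v+i\gamma)|\,dv .$$
For the denominator, introduce the positive function
$$G_y(v)=\exp\int\log f_y(v+t)\,\nu(dt).$$
Jensen's inequality gives $\int G_y\le\int f_y$. Cauchy–Schwarz now yields
$$\mathcal V\le e^{-2\Omega\gamma}\int dv\sum_y\frac{|f_y(v+i\gamma)|^2}{G_y(v)}. \tag{S8}$$

The summand factorizes over the steps of the protocol. Put
$$A=2\gamma^2+\int t^2\nu(dt)=2\gamma^2(1+q).$$
The prior contributes the factor $g_b(v)e^{bA}$. For step $k$, set $w=u_k-v$. The number $(i\gamma-w)(i\gamma-\bar w)$ has modulus $|w^2+\gamma^2|$ and real part $|w|^2-\gamma^2$. Also $\int|t-w|^2\nu(dt)=|w|^2+2q\gamma^2$. Step $k$ therefore contributes
$$F_k(n_k)=\frac{\big[\tau_k|w^2+\gamma^2|^2e^{-2U(w)}\big]^{n_k}}{n_k!}\,e^{\tau_k(A-|w|^2)}.$$
By (S7), $\sum_nF_k(n)\le e^{\tau_k(A+K)}$ for every choice of $u_k$.

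The weights $F_k(n)e^{-\tau_k(A+K)}$ thus sum to at most one at each node of the decision tree. Their products sum to at most one over the leaves. Since $\sum_k\tau_k\le1$ on every path, $\sum_y\prod_kF_k\le e^{A+K}$. Inserting this in (S8),
$$\log\mathcal V\le-2\Omega\gamma+(b+1)A+K=-2\Omega\gamma+\gamma^2\Big[2b+4+(2b+3)q+\frac1q\Big].$$
At $q=(3+2b)^{-1/2}$ the bracket equals $(1+\sqrt{3+2b})^2$. Taking $\gamma=\Omega/(1+\sqrt{3+2b})^2$ proves (5). ∎

### S2.2. Lower bound in Theorem 1

Under $p_0$ we have $\alpha\sim g_b$ with $b=8\sigma^2$. The right side of (5) at $\Omega_0$ is then $e^{-\kappa_{\rm sc}(\sigma)\beta_0^2}$.

Consider a finite pulse-by-pulse protocol and condition on the earlier rounds. The next round has likelihood ratio $1+4\epsilon_0\operatorname{Im}M(Y)$. Its relative entropy is at most its $\chi^2$ divergence, which is at most $16\epsilon_0^2\mathcal V(\Omega_0)$. Lemma 1, the chain rule and Pinsker's inequality give
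$$2\,\mathrm{TV}^2\le16N\epsilon_0^2\,e^{-\kappa_{\rm sc}(\sigma)\beta_0^2}$$
for the two laws of the full record. This passes to limits of protocols, because TV is lower semicontinuous under weak convergence. Error probability at most $\delta$ requires $\mathrm{TV}\ge1-2\delta$. ∎

### S2.3. Lower bound in Theorem 2

The idea is that a small uncertainty in the frequency gives widely separated displacements independent fringe phases. The information about independent phases can then be bounded one pulse at a time.

*The alternatives.* Fix $N$, $b>0$ and $\theta\in(4\epsilon,1]$, and let $R$ be large. Let $P$ be the law of $\alpha=R^2W+\xi$, where $W\sim\mathcal N(0,1)$ and $\xi\sim g_b$ are independent. For $s\in[0,1]$ put
$$\Omega_s=\Omega_0-s/R,\qquad dP_s=(1+\theta\sin\Omega_s\alpha)\,dP .$$
Each $P_s$ is a probability measure because $P$ is even. At $\Omega_s$, the characteristic functions of $P_s$ and $P$ differ by $i\theta\,\mathbb E_P\sin^2\Omega_s\alpha$. This tends to $i\theta/2$ uniformly in $s$, and $\theta/2>2\epsilon$.

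Let $Q_s$ and $Q$ be the corresponding laws of the record. For large $R$, condition (2) implies
$$\mathrm{TV}(Q_s,Q)\ge1-2\delta\quad\text{for all }s\in[0,1]. \tag{S9}$$
Write $\mathcal V_b$ for the right side of (5) at $\Omega_0$. We will show, uniformly over finite protocols with $N$ uses, that
$$\int_0^1\mathrm{TV}(Q_s,Q)\,ds\le\frac\theta2\sqrt{N\mathcal V_b}+o(1)\qquad(R\to\infty). \tag{S10}$$

*Reduction to independent phases.* Write $\alpha_j=R^2W_j+\xi_j$. Realize $P_s$ by tilting the joint law of each $(W_j,\xi_j)$, and append $\mathbf W=(W_j)$ to the record $Y$. This can only increase TV. For $\boldsymbol\phi$ in the $N$-torus define, with expectations under $P$,
$$\Psi_{\mathbf W}(\boldsymbol\phi,\Omega)=\frac12\,\mathbb E\bigg[\,\Big|\mathbb E\Big[\prod_j\big(1+\theta\sin(\phi_j+\Omega\xi_j)\big)\,\Big|\,Y,\mathbf W\Big]-1\Big|\ \bigg|\ \mathbf W\bigg].$$
Then
$$\mathrm{TV}(Q_s,Q)\le\mathbb E\,\Psi_{\mathbf W}(\boldsymbol\phi_s,\Omega_s),\qquad\boldsymbol\phi_s=\Omega_0R^2\mathbf W-sR\,\mathbf W .$$
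Conditional expectation is an $L^1$ contraction. Hence $\Psi_{\mathbf W}$ is bounded and Lipschitz in $(\boldsymbol\phi,\Omega)$, with constants depending only on $N$ and $b$. In particular, replacing its second argument by $\Omega_0$ costs $O(1/R)$.

For almost every $\mathbf W$ and all nonzero $\mathbf k\in\mathbb Z^N$,
$$\Big|\int_0^1e^{i\mathbf k\cdot\boldsymbol\phi_s}ds\Big|\le\frac2{R\,|\mathbf k\cdot\mathbf W|}\to0 .$$
So for uniform $s$, the law of $\boldsymbol\phi_s$ converges weakly to the uniform law $\mathsf U^N$ on the torus. Weak convergence is uniform over functions with a common bound and Lipschitz constant. Dominated convergence in $\mathbf W$ gives
$$\int_0^1\mathrm{TV}(Q_s,Q)\,ds\le\mathbb E\int\Psi_{\mathbf W}(\boldsymbol\phi,\Omega_0)\,d\mathsf U^N+o(1), \tag{S11}$$
with an error term independent of the protocol.

*One pulse at a time.* Fix $\mathbf W$. Draw independent pairs $(\phi_j,\xi_j)$ with density
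$$g_b(\xi)\,[1+\theta\sin(\phi+\Omega_0\xi)]/2\pi,$$
and run the protocol on $\alpha_j=R^2W_j+\xi_j$. Call the resulting law $\Pi$. Its $(\boldsymbol\xi,Y)$ marginal is the same as under $P$. The inner integral in (S11) equals $\mathrm{TV}(\Pi_{\boldsymbol\phi Y},\mathsf U^N\otimes\Pi_Y)$.

Let $\boldsymbol\xi_{-j}$ denote all coordinates except the $j$th. The chain rule and convexity give
$$\mathrm{KL}(\Pi_{\boldsymbol\phi Y}\|\mathsf U^N\otimes\Pi_Y)=\sum_j\mathbb E\,\mathrm{KL}(\Pi_{\phi_j|Y,\boldsymbol\phi_{<j}}\|\mathsf U)\le\sum_j\mathbb E\,\mathrm{KL}(\Pi_{\phi_j|Y,\boldsymbol\phi_{<j},\boldsymbol\xi_{-j}}\|\mathsf U).$$
Given $\boldsymbol\xi_{-j}$, the phases $\boldsymbol\phi_{<j}$ are independent of $(\phi_j,\xi_j,Y)$. The last conditional law therefore has density $1+\theta\operatorname{Im}(e^{i\phi}M_j)$ relative to $\mathsf U$, where
$$M_j=\mathbb E[e^{i\Omega_0\xi_j}\mid Y,\boldsymbol\xi_{-j}].$$
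Its relative entropy is at most its $\chi^2$ divergence, $\theta^2|M_j|^2/2$.

With $\mathbf W$ and $\boldsymbol\xi_{-j}$ fixed, (S1) shows that the entire protocol is a measurement of $\xi_j$ of the kind covered by Lemma 1. Hence $\mathbb E|M_j|^2\le\mathcal V_b$. The total relative entropy is at most $N\theta^2\mathcal V_b/2$, and Pinsker's inequality proves (S10).

*Conclusion.* Since (S10) is uniform over finite protocols, lower semicontinuity and Fatou's lemma extend it to their limits. Combine it with (S9) and let $R\to\infty$. This gives $N\ge4(1-2\delta)^2/(\theta^2\mathcal V_b)$. Finally let $\theta\downarrow4\epsilon$ and $b\downarrow0$, and use $16/(1+\sqrt3)^2=8(2-\sqrt3)$. ∎

## S3. ACHIEVABLE SAMPLE COMPLEXITY

### S3.1. Visibility of the Hermite receiver

**Lemma 3.** *Let $b>0$, $1/2\le\tau\le1$ and $\beta_0\ge1$. On a coherent state of amplitude $\sqrt\tau\,v$ with $v\sim g_b$, the nulling stage achieves*
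$$\mathcal V(\Omega)\ge\frac c{\beta_0^5}\sqrt{\frac b{b+\tau}}\,\exp\!\left[-\frac{\Omega^2}{(\sqrt\tau+\sqrt{3\tau+2b})^2}\right]\quad\text{for all }|\Omega|\le\Omega_0. \tag{S12}$$

*Proof.* Let $x_1,\dots,x_n$ be the zeros of $H_n$. Put $B=b+\tau$ and use the settings $u_j=x_j/\sqrt B$. Rescale by
$$x=\sqrt B\,v,\qquad\omega=\Omega/\sqrt B,\qquad T=\tau/B<1 .$$
The prior becomes $g_{1-T}(x)$, the pulse lasts a time $T$, and the click rate at setting $j$ is $(x-x_j)^2$.

Fix $n$, and consider records with exactly $n$ clicks. Let $t_1,\dots,t_n$ be the waiting times, and put
$$S=\sum_jt_j<T,\qquad m=\sum_jt_jx_j .$$
The joint density of $x$ and such a record is
$$g_{1-T}(x)\,e^{-(T-S)x^2}\prod_j(x-x_j)^2e^{-t_j(x-x_j)^2}=\sqrt{1-T}\,\frac{n!}{2^n}\,h_n(x)^2\,e^{2mx}\,e^{-\sum_jt_jx_j^2}. \tag{S13}$$
All other records contribute nonnegatively. By (S3), the visibility for this $n$ satisfies
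$$\mathcal V_n\ge\sqrt{1-T}\,\frac{n!}{2^n}\int_{S<T}e^{-\sum_jt_jx_j^2}\,\frac{|\ell_n(\omega-2im)|^2}{\ell_n(-2im)}\,d\mathbf t .$$

The polynomial $z\mapsto L_n(z^2/2)$ has only real zeros. Its modulus therefore cannot decrease when $z$ moves vertically off the real axis, so
$$|\ell_n(\omega-2im)|\ge e^{m^2}|\ell_n(\omega)| .$$
When $nm^2\le1$, (S6) gives $\ell_n(-2im)=e^{m^2}L_n(-2m^2)\le e^{m^2+3}$. Consequently
$$\mathcal V_n\ge e^{-3}\sqrt{1-T}\,\ell_n(\omega)^2\,\Gamma_n,\qquad\Gamma_n:=\frac{n!}{2^n}\int_{S<T,\ nm^2\le1}e^{-\sum_jt_jx_j^2}\,d\mathbf t .$$
Appendix B proves
$$\Gamma_n\ge\frac{c\,\mu^n}{n+1},\qquad\mu=\frac T{2+T}=\frac\tau{3\tau+2b}<\frac13. \tag{S14}$$

Averaging over $0\le n\le n_0=\lceil16\beta_0^2\rceil$ gives
$$\mathcal V\ge c\,\beta_0^{-4}\sqrt{1-T}\sum_{n\le n_0}\mu^n\ell_n(\omega)^2 .$$
Since $|\ell_n(\omega)|\le1$, the terms with $n>n_0$ sum to at most $\frac12 3^{-n_0}$. The term $n=0$ is $e^{-\omega^2/2}\ge e^{-16\beta_0^2}$, because $B\ge1/2$. The truncated sum is therefore at least half the infinite sum. By (S5) and (S6), it is at least
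$$\frac c{\beta_0}\exp\!\Big[-\frac{\omega^2}2\,\frac{1-\sqrt\mu}{1+\sqrt\mu}\Big].$$
The identities $1-T=b/(b+\tau)$ and
$$\frac{1-\sqrt\mu}{1+\sqrt\mu}=\frac{2B}{(\sqrt\tau+\sqrt{3\tau+2b})^2}$$
complete the proof. ∎

### S3.2. Upper bounds in Theorems 1 and 2

Take the tap fraction $\eta=1/(2\beta_0^2)$. We apply Lemma 3 with parameters $(b+2\eta,\,1-\eta)$, where $b=0$ for reconstruction and $b=8\sigma^2$ for testing. The denominator in the exponent of (S12) is then at least $(1-\eta)(1+\sqrt{3+2b})^2$. Since $\eta\Omega_0^2=8$, the tap changes the exponential by at most a constant factor.

*Reconstruction.* Lemma 3 gives $\mathcal V\ge c\beta_0^{-6}e^{-\kappa_*\beta_0^2}$ throughout the band. Let $\tilde\lambda(\beta)$ be the mean of $N$ copies of the statistic (4). Bernstein's inequality for the real and imaginary parts gives
$$\Pr\big[|\tilde\lambda(\beta)-\lambda(\beta)|>\epsilon\big]\le4e^{-cN\epsilon^2\mathcal V}.$$
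This proves the upper bound in Theorem 2.

*Testing.* Now let $\hat\alpha$ be the posterior mean of $\alpha$ under $p_0$, given the tap. Under $p_0$, the residual $v=\alpha-\hat\alpha$ has law $g_{b+2\eta}$ and is independent of $\hat\alpha$. The estimate $\hat\alpha$ is a centered Gaussian of variance $\eta/[b(b+2\eta)]$.

Apply the nulling stage to $v$. The likelihood ratio of one round is $1+4\epsilon_0\psi$, where $\psi=\operatorname{Im}(e^{i\Omega_0\hat\alpha}M(Y))$. By independence,
$$J:=\mathbb E_0\psi^2=\tfrac12\mathcal V-\tfrac12\operatorname{Re}\big(\mathbb E_0e^{2i\Omega_0\hat\alpha}\;\mathbb E_0M^2\big)\ge\tfrac12\big(1-e^{-16/[b(b+1)]}\big)\mathcal V .$$
Lemma 3 gives $J\ge c_\sigma\beta_0^{-5}e^{-\kappa_{\rm sc}(\sigma)\beta_0^2}$ with $c_\sigma>0$.

We have $|\psi|\le1$, $\mathbb E_0\psi=0$, $\mathbb E_1\psi=4\epsilon_0J$ and $\mathbb E_1\psi^2\le2J$. Compare the sample mean of $\psi$ with $2\epsilon_0J$. Bernstein's inequality bounds each error probability by $2e^{-cN\epsilon_0^2J}$. This proves the upper bound in Theorem 1. ∎

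### S3.3. Proof of Corollary 2

It suffices to bound the uniform task from above and the single-frequency task from below.

Under the promise, $\lambda$ is $2\beta_0$-Lipschitz. Apply Theorem 2 with accuracy $\epsilon/2$ on a grid of spacing at most $\epsilon/(4\beta_0)$. Take a union bound over its $O(\beta_0^2/\epsilon)$ points, and extend the estimate by nearest neighbors. This costs only a logarithmic factor.

For the lower bound, use the pair (1) with $\sigma=1/\beta_0$ and $\epsilon_0=2\epsilon$. Both distributions have $\mathbb EX^2=\beta_0^2/4$, so they satisfy the promise. Their values of $\lambda(\beta_0)$ differ in modulus by $4\epsilon(1-e^{-2\beta_0^4})>2\epsilon$. Theorem 1 therefore applies. Since $\kappa_{\rm sc}$ is Lipschitz in $\sigma^2$, we have $\kappa_{\rm sc}(1/\beta_0)\beta_0^2\ge\kappa_*\beta_0^2-C$. ∎

### S3.4. Proof of Proposition 1

Squeezing followed by counting is a known readout for the strength of random displacements [12]. We compute its visibility.

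For $v\sim g_b$, purify the ensemble of coherent states as $\int\sqrt{g_b(v)}\,|v\rangle\otimes|\sqrt\tau v\rangle_{\rm coh}\,dv$. The first factor has reduced kernel $\sqrt{g_b(v)g_b(v')}\,e^{-\tau(v-v')^2/2}$. By (S4), its eigenvalues are $(1-\mu)\mu^n$ and its eigenfunctions are proportional to $h_n(\sqrt B\,v)$, where now
$$B=\sqrt{b(b+2\tau)},\qquad\frac{1-\mu}{1+\mu}=\sqrt{\frac b{b+2\tau}} .$$

The optical Schmidt vectors are the eigenvectors of a centered Gaussian state, so they are squeezed number states. Measuring in this basis gives outcome $n$ with probability $(1-\mu)\mu^n$. The posterior density of $x=\sqrt B\,v$ is then $h_n(x)^2$. Equations (S5) and (S6) give
$$\mathcal V=e^{-\Omega^2/2b}\,I_0\!\left(\frac{\Omega^2}{2b}\sqrt{\frac{2\tau}{b+2\tau}}\right)\ge\frac c{\sqrt{1+\Omega^2/b}}\exp\!\left[-\frac{\Omega^2}{2b+4\tau+2\sqrt{\tau(4\tau+2b)}}\right].$$
Use this in place of Lemma 3 in Sec. S3.2. The prefactor is at least $c\beta_0^{-2}$. The tap again reduces the denominator in the exponent by a factor no smaller than $1-\eta$. ∎

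### S3.5. Proof of Proposition 2

Loss replaces $\alpha$ by $\sqrt{\eta_d}\,\alpha$, and hence $\beta_0$ by $\beta_0/\sqrt{\eta_d}$. It remains to treat dark counts.

In the units of Sec. S3.1 the click rate becomes $(x-x_j)^2+d$, with $d=D/T$. For reconstruction, $T=(1-\eta)/(1+\eta)\ge1/3$, so $d\le3D$. In (S13), $H_n(x)^2$ is replaced by $e^{-D}H_n(x+i\sqrt d)H_n(x-i\sqrt d)$. By (S2), $\ell_n(z)$ is then replaced by
$$e^{-D}\,e^{-z^2/4}L_n(z^2/2-2d).$$
This function still has only real zeros, so the bound on the numerator is unchanged. For $nm^2\le1$ and $n\le n_0$, (S6) bounds the Laguerre factor in the denominator by $e^{2\sqrt{2+2nd}}=e^{O(\beta_0)}$.

If $\omega^2\ge4d$, the sum over $n$ is, up to a constant depending on $D$, the original sum at the smaller frequency $\sqrt{\omega^2-4d}$. If $\omega^2<4d$, its $n=0$ term is already bounded below by such a constant. Thus (S12) loses at most a factor $e^{O(\beta_0)}$, and Sec. S3.2 applies. ∎

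## Appendix A: The Potential Inequality

We prove Lemma 2. Both sides of (S7) scale quadratically under a common dilation of $w$, $\gamma$ and $\nu$. We may therefore assume
$$\gamma^2=\frac{(1-q)^2}q,\qquad K=\frac{(1-q^2)^2}{q^2}.$$

*The measure.* For $0<s<1$ define the Poisson kernel
$$\mathcal P_s(\vartheta)=\frac{1-s^2}{|1+se^{2i\vartheta}|^2}=1+2\sum_{k\ge1}(-s)^k\cos2k\vartheta .$$
The ratio $\mathcal P_{q^2}/\mathcal P_q$ is fractional linear in $\cos2\vartheta$. Its extreme values are $(1+q)^2/(1+q^2)$ and the reciprocal of this number. Both are at most 2. Hence $(2\mathcal P_q-\mathcal P_{q^2})/2\pi$ is a probability density on $[0,2\pi)$.

Let $\nu$ be the law of $2\cos\vartheta$ under this density. It is even, and its second moment is
$$2+2(-2q+q^2)=2(1-q)^2=2q\gamma^2 .$$

*The potential.* Write $w=z+1/z$ with $|z|\ge1$, and put $\zeta=z^{-2}$ and $r=|\zeta|\le1$. Then
$$\log|w-2\cos\vartheta|=\log|z|-\operatorname{Re}\sum_{k\ge1}\frac{2\cos k\vartheta}{k\,z^k},$$
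with convergence in $L^2(d\vartheta)$ even when $|z|=1$. Integration against $\mathcal P_s/2\pi$ gives $\log|z|+\log|1+s\zeta|$. Therefore
$$e^{U(w)}=|z|\,\frac{|1+q\zeta|^2}{|1+q^2\zeta|}.$$

*The inequality.* We have $w^2+\gamma^2=z^2(1+q\zeta)(1+\zeta/q)$ and $|w|^2=|z|^2|1+\zeta|^2$. So (S7) is equivalent to $\Delta\ge0$, where
$$\Delta=\big(|1+\zeta|^2+rK\big)\,|1+q\zeta|^2-|1+\zeta/q|^2\,|1+q^2\zeta|^2 .$$
Expand each factor using $|1+s\zeta|^2=1+2s\operatorname{Re}\zeta+s^2r^2$. The terms in $(\operatorname{Re}\zeta)^2$ cancel, and what remains factors as
$$\Delta=\frac{(1-q)^2(1+q)}{q^2}\,(1-r)\Big[(1+q)(1-q^2r)\,r-2q(1-qr)\operatorname{Re}\zeta\Big].$$
The bracket is nonnegative because $1+q\ge2q$, $1-q^2r\ge1-qr\ge0$ and $r\ge|\operatorname{Re}\zeta|$. ∎

## Appendix B: Weight of a Completed Nulling Sequence

We prove (S14). Directly, $\Gamma_0=1$ and $\Gamma_1=T/2\ge\mu$. Let $n\ge2$.

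*Exponential tilting.* The Hermite zeros are symmetric about $0$ and satisfy $\sum_jx_j^2=n(n-1)/2$. For $s>0$, Jensen's inequality gives
$$\frac n{s+(n-1)/2}\le\sum_j\frac1{x_j^2+s}\le\frac ns .$$
Since $T<1$, there is an $s\in[n/(2T),\,n/T]$ at which the middle expression equals $T$. Let the $t_j$ be independent exponential variables with rates $x_j^2+s$. Then
$$\Gamma_n=\frac{n!}{2^n}\,\frac{e^{sT}}{\prod_j(x_j^2+s)}\;\mathbb E\big[e^{-s(T-S)}\,\mathbf 1\{S<T,\ nm^2\le1\}\big]. \tag{B1}$$

*The prefactor.* Evaluate (S4) at $x=-x'=i\sqrt s$ and use $2\mu/(1-\mu)=T$. This gives
$$\sum_k\frac{\mu^k|H_k(i\sqrt s)|^2}{2^kk!}=\frac{e^{sT}}{\sqrt{1-\mu^2}} .$$
Keep only the term $k=n$, and note that $\prod_j(x_j^2+s)=4^{-n}|H_n(i\sqrt s)|^2$. The factor in front of the expectation in (B1) is then at least $\mu^n\sqrt{1-\mu^2}$.

*The expectation.* By the choice of $s$ and the symmetry of the zeros, $\mathbb ES=T$, $\mathbb Em=0$ and $\operatorname{Cov}(S,m)=0$. Also
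$$\operatorname{Var}S=\sum_j\frac1{(x_j^2+s)^2}\le\frac Ts,\qquad\operatorname{Var}m=\sum_j\frac{x_j^2}{(x_j^2+s)^2}\le T .$$
The vector
$$(\chi_1,\chi_2)=\Big(\frac{S-T}{\sqrt{\operatorname{Var}S}},\ \frac m{\sqrt{\operatorname{Var}m}}\Big)$$
has mean zero and identity covariance. It has a log-concave density, since it is an affine image of rank two of independent exponential variables.

We use the following result [13]: a log-concave probability density on $\mathbb R^2$ with mean zero and identity covariance is bounded below by an absolute positive constant on the disc of radius $1/9$ about the origin. The rectangle
$$-\frac1{13\sqrt n}<\chi_1<0,\qquad|\chi_2|<\frac1{13\sqrt n}$$
lies in this disc, so it has probability at least $c/n$. On it we have $S<T$, $nm^2\le1$ and $s(T-S)\le\sqrt{sT/n}\le1$. The expectation in (B1) is therefore at least $c/n$, which proves (S14). ∎
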